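# Ranking Noise-Contrastive Estimators between Interaction Screening and Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Ryu, Shah and Wornell (2025) placed many estimators of unnormalized distributions in one noise-contrastive family, in which a parameter $\alpha$ runs from interaction screening ($\alpha=0$) to maximum likelihood ($\alpha=1$). This paper asks whether accuracy improves along that path, and more generally when one noise-contrastive estimator beats another on every exponential family. We give necessary and sufficient conditions for two notions of accuracy. In generalized variance, the $\alpha$-path is monotone. In the Loewner order it is not: with two parameters, a coordinate can have essentially any variance curve, and the only monotone path between the endpoints consists of logistic losses. For binary graphical models, the local path returns exactly to interaction screening at $\alpha=1/2$ and is worse in between.

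## 1. Introduction

Noise-contrastive estimation (NCE; Gutmann & Hyvärinen, 2012) fits an unnormalized model by comparing the data with a reference distribution. Each convex generator $f$ gives an estimator, called $f$-NCE. Ryu et al. (2025) showed that centering the power generators yields a family, $\alpha$-CentNCE, whose endpoints are GlobalGISO (Shah et al., 2023) and the maximum likelihood estimator (MLE). Its local version joins interaction screening (Vuffray et al., 2016) to pseudo-likelihood (Besag, 1975).

GlobalGISO needs only the mean of the sufficient statistic under the reference, whereas every $\alpha>0$ needs a tempered partition function. One expects this extra computation to buy accuracy. We determine when it does. Our contributions are the following.

1. We find all pairs of generators whose asymptotic covariances are Loewner-ordered on every model, with exact or sampled noise (Theorem 3.1). No $\alpha\in(0,1)$ is uniformly at least as good as GlobalGISO. The generators with that property are exactly the logistic ones and their two limits.
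2. We show that the failure is as complete as the Cramér–Rao bound permits. With two parameters, the variance of a coordinate can approximate any continuous positive function of $\alpha$ that is minimized at $\alpha=1$ (Theorem 3.2).
3. With exact noise, we characterize the order in generalized variance among the generators that satisfy the convexity condition of Ryu et al. It coincides with the order of variances in one-parameter models (Theorem 3.3). In this order the $\alpha$-path is monotone and GlobalGISO comes last.
4. We rank the local and conditional estimators, where the dependence on $\alpha$ is different again (Theorems 4.1 and 4.2).

### 1.1 Related Work

The closest results compare an estimator with the optimal one. Uehara et al. (2018) proved that the logistic generator minimizes the asymptotic covariance of $f$-NCE. Riou-Durand & Chopin (2018) proved that it dominates Monte Carlo MLE. Both statements are the case $c=0$ of Theorem 3.1. Pihlaja et al. (2010) and Martino (2026) compare objectives numerically, and Chehab et al. (2022) optimize the reference. To our knowledge, the order between two suboptimal generators has not been characterized.

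Our proofs go through weighted least squares. There, Kruskal (1968) characterized full efficiency by an invariant-subspace condition, and Bloomfield & Watson (1975) bounded the determinant efficiency. Szroeter (1994) and Bryan et al. (2024) give conditions under which misspecified weights improve on ordinary least squares. Lemmas B.1 and B.2 below are of this kind, and we claim no priority for them as statements about least squares. The identity used in Lemma B.2 is the covariance formula for determinantal projection processes (see Soshnikov, 2000).

### 1.2 Preliminaries: $f$-NCE and $\alpha$-CentNCE

Consider the model $\phi(x)=\exp(\theta_0+\langle\theta,\psi(x)\rangle)$, with $\theta\in\mathbb R^p$ and a free normalizer $\theta_0$. The data density $q_{\mathsf d}$ belongs to the model and has parameter $\theta^\star$. Given a reference $q_{\mathsf n}$ and $\nu>0$, write
$$\rho_\phi=\frac{\phi}{\nu q_{\mathsf n}},\qquad \rho=\frac{q_{\mathsf d}}{\nu q_{\mathsf n}}.$$

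We call $(\psi,\theta^\star,q_{\mathsf n},\nu)$ an *instance* if $\psi$ and $\log\rho$ are bounded and $\operatorname{Cov}_{q_{\mathsf d}}(\psi)\succ0$. The instance is *uniform* if $q_{\mathsf n}$ is uniform, as it is for GlobalGISO. We also use that name for $\alpha=0$ with other references.

A *generator* is a function $f\in C^3(0,\infty)$ with $f''>0$. We identify generators that differ by a positive factor or an affine term. The $f$-NCE estimator is the consistent stationary point of
$$-\frac1\nu\,\mathbb E_{\hat q_{\mathsf d}}[f'(\rho_\phi)]+\mathbb E_{\hat q_{\mathsf n}}[\rho_\phi f'(\rho_\phi)-f(\rho_\phi)],$$
computed from $n_{\mathsf d}$ data samples and $n_{\mathsf n}$ noise samples.

Let $\kappa=\lim\nu n_{\mathsf d}/n_{\mathsf n}$. The usual calibration of NCE is $\kappa=1$. The case $\kappa=0$ covers an exactly computed noise expectation, as in GlobalGISO and the MLE. We write $V_f$ for the asymptotic covariance of $\sqrt{n_{\mathsf d}}(\hat\theta-\theta^\star)$.

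The power generator $f_\alpha$ has $f_\alpha''(\rho)=\rho^{\alpha-2}$. Minimizing its objective over $\theta_0$ gives $\alpha$-CentNCE (Ryu et al., 2025, Theorem 3.2). We abbreviate $V_{f_\alpha}$ to $V_\alpha$.

## 2. Three Estimators, One Covariance

We also study two relatives of $f$-NCE.

**Local $\alpha$-CentNCE.** Fix a node $i$ of a positive distribution on $\{\pm1\}^d$. Its conditional law is proportional to $e^z$, where $z=x_i\langle\theta,\chi(x_{\setminus i})\rangle$ for linearly independent features $\chi$. This covers Ising models and higher-order binary Markov random fields (MRFs). Centering each conditional against the uniform reference gives the loss
$$\ell_\alpha(z)=\frac{e^{(\alpha-1)z}\cosh(\alpha z)^{(1-\alpha)/\alpha}}{1-\alpha}.\tag{1}$$
Up to additive constants, its limits at $\alpha=0$ and $\alpha=1$ are $e^{-z}$ and $\log(1+e^{-2z})$.

**$f_\alpha$-CondNCE** (Ceylan & Gutmann, 2018; Ryu et al., 2025). Draw one $y\sim\pi(\cdot|x)$ for each data point, and put
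$$e^{2z}=\frac{\phi(x)\pi(y|x)}{\phi(y)\pi(x|y)}.$$
The loss is $-f_\alpha'(e^{2z})+e^{-2z}f_\alpha'(e^{-2z})-f_\alpha(e^{-2z})$. We assume that $z$ is bounded and that $\psi(x)-\psi(y)$ has a nonsingular second moment.

All three covariances have the same form. For a finite measure $\mu$, bounded linearly independent features $\xi$, and a weight $b$ with bounded logarithm, define
$$M(b)=\int b\,\xi\xi^\top d\mu,\qquad W(b)=M(b)^{-1}M(b^2)M(b)^{-1}.$$

**Proposition 2.1 (Asymptotic covariances).** *With the choices in Table 1, $V_f$ is the $\theta$-block of $W_f\triangleq W(b_f)$. The local and conditional covariances $V_\alpha^{\mathsf{loc}}$ and $V_\alpha^{\mathsf{cond}}$ equal the corresponding $W(b)$.*

*Table 1. Least-squares form of the estimators. Here $P$ is the law of one observation, and $z$ is evaluated at $\theta^\star$.*

| Estimator | $\mu$ | $\xi$ | Weight $b$ |
|---|---|---|---|
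| $f$-NCE | $q_{\mathsf d}/(1+\kappa\rho)$ | $(1,\psi)$ | $b_f(\rho)=(1+\kappa\rho)\rho f''(\rho)$ |
| Local $\alpha$-CentNCE | $P/\cosh^2z$ | $\nabla_\theta z$ | $\cosh z\,\cosh(\alpha z)^{(1-2\alpha)/\alpha}$ |
| $f_\alpha$-CondNCE | $P/\cosh^2z$ | $\nabla_\theta z$ | $\cosh z\,\cosh((2\alpha-1)z)$ |

The first row restates a known formula (Ryu et al., 2025, Theorem C.1).

For $\kappa=0$, the full matrix $W_f$ is the asymptotic covariance of $(\hat\theta_0,\hat\theta)$ when the sample size is Poisson and the data sum is divided by its expected size. With a fixed sample size, the only change is that $1$ is subtracted from the variance of $\hat\theta_0$. We call $\det W_f$ the *generalized variance*.

## 3. Ranking the Global Estimators

### 3.1 The Loewner Order

The strongest sense in which $f$ can beat $g$ is to estimate every linear function of $\theta$ at least as well.

**Theorem 3.1 ($f$-NCE: Loewner order).** *Fix $\kappa\ge0$ and generators $f,g$. The following are equivalent.*

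1. *$V_f\preceq V_g$ on every instance.*
2. *$V_f\preceq V_g$ on every uniform instance with $p=2$.*
3. *Either $b_f\propto b_g$, or*
$$\frac1{b_f}\propto1+\frac c{b_g}\qquad\text{for some constant }c\ge-\frac12\inf_{\rho>0}b_g(\rho).$$

To apply the theorem, define generators $f^{(s)}$ for $s\in[0,1]$ by
$$\rho\,(f^{(s)})''(\rho)=\frac1{s+(1-s)\rho}.$$
Then $f^{(0)}=f_0$ and $f^{(1)}=f_1$. For $0<s<1$, the estimator is logistic NCE with $\nu$ replaced by $\nu s/(1-s)$.

**Corollary 3.1 (The unique monotone path).**

1. *Let $\kappa=0$. Then $V_f\preceq V_0$ on every instance if and only if $f=f^{(s)}$ for some $s\in[0,1]$. On every instance, $V_{f^{(s)}}$ is Loewner-nonincreasing in $s$.*
2. *For distinct $\alpha,\alpha'\in[0,1]$, we have $V_\alpha\preceq V_{\alpha'}$ on every instance if and only if $\kappa=0$ and $\alpha=1$.*

Thus GlobalGISO can be joined to the MLE by a path that never loses accuracy. That path is traced by the original NCE loss, and it meets the power family only at its endpoints.

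**Proof Sketch.** Each influence function minimizes $\int G^2/b\,d\mu$ over a common affine space. An affine relation between the inverse weights makes one estimator's deviation from efficiency a contraction of the other's. Conversely, a four-point model lets us test the inverse weights against any zero-sum vector, which forces that relation.

### 3.2 Every Variance Curve Occurs

Reversals along the $\alpha$-path appear in very simple models.

**Example 3.1 (Two independent spins).** Let $\psi(x)=x\in\{\pm1\}^2$ and $\theta^\star=(r,2r)$, with a uniform reference and $\kappa=0$. The variance for $\theta_1-\theta_2$ is
$$\sum_x\frac{(x_1-x_2+\delta x_1x_2)^2}{16\,q_{\mathsf d}(x)},\qquad\delta=\tanh(2\alpha r)-\tanh(\alpha r).\tag{2}$$
As $r\to\infty$, this is asymptotic to $e^{4r}/4$ for both GlobalGISO and the MLE. For each $\alpha\in(0,1/2)$ it is asymptotic to $e^{(6-4\alpha)r}/4$, which is exponentially larger.

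In general, the optimality of the MLE is the only restriction on the shape of the curve.

**Theorem 3.2 ($\alpha$-CentNCE: arbitrary variance curves).** *Let $\kappa=0$. Let $h:[0,1]\to[1,\infty)$ be continuous with $h(1)=1$. For every $\epsilon>0$, there is a uniform instance with $p=2$ such that*
$$\sup_{\alpha\in[0,1]}\bigl|(V_\alpha)_{22}-h(\alpha)\bigr|\le\epsilon.$$

For example, GlobalGISO can be within one percent of the MLE for a coordinate while every $\alpha\in[0.01,0.99]$ is a million times worse.

**Proof Sketch.** We start from a model in which the two statistics have a tiny covariance with a prescribed dependence on $\alpha$. We then add one rare, distant point, which magnifies that covariance into the leading part of the variance.

### 3.3 Generalized Variance and One-Parameter Models

Despite Theorem 3.2, one quantity always improves with $\alpha$. Define the *index* of a generator by
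$$\alpha_f(\rho)=2+\frac{\rho f'''(\rho)}{f''(\rho)}.$$
The index of $f_\alpha$ is the constant $\alpha$, and that of the logistic generator is $1/(1+\rho)$. The sufficient condition for a convex objective in Ryu et al. (2025, Proposition F.1) is exactly $0\le\alpha_f\le1$. Let $\mathcal C$ be the class of generators that satisfy it.

**Theorem 3.3 ($f$-NCE: index order).** *Let $\kappa=0$ and $f,g\in\mathcal C$. The following are equivalent.*

1. *$\alpha_f(\rho)\ge\alpha_g(\rho)$ for all $\rho>0$.*
2. *$\det W_f\le\det W_g$ on every instance.*
3. *$V_f\le V_g$ on every instance with $p=1$ in which $\rho$ is a monotone function of $\psi$.*

*The equivalence also holds with statements 2 and 3 restricted to uniform instances.*

**Corollary 3.2 (GlobalGISO comes last).** *Let $\kappa=0$. On every instance, $\det W_{f_\alpha}$ is nonincreasing in $\alpha\in[0,1]$, and $f_0$ maximizes $\det W_f$ over $\mathcal C$. On uniform instances with $p=1$, both statements hold for the variance of $\hat\theta$.*

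**Remark 3.1.** Two parameters are therefore necessary in Theorem 3.2. The joint confidence ellipsoid never gains volume as $\alpha$ increases, although its width in a given direction can behave arbitrarily.

**Remark 3.2.** With a nonmonotone $\rho$, any two exponents in $[0,1)$ can be reversed already for $p=1$ (Appendix C.4). Hence the monotonicity assumption in statement 3 cannot be dropped, and $W$ cannot be replaced by $V$ in statement 2.

## 4. Ranking the Local and Conditional Estimators

Setting $\alpha=1/2$ in (1) gives $\ell_{1/2}(z)=1+e^{-z}$. The local path thus returns to interaction screening at its midpoint. The next result shows that nothing is gained in generalized variance on the way there.

**Theorem 4.1 (Local $\alpha$-CentNCE).** *At every node of every binary MRF, the estimators with $\alpha=0$ and $\alpha=1/2$ coincide. Moreover, either $V_\alpha^{\mathsf{loc}}$ is the same for all $\alpha\in[0,1]$, or both of the following hold:*

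1. *$\det V_\alpha^{\mathsf{loc}}>\det V_0^{\mathsf{loc}}$ for every $\alpha\in(0,1/2)$;*
2. *$\det V_\alpha^{\mathsf{loc}}$ is strictly decreasing on $[1/2,1]$.*

*In contrast, the convex losses with derivative*
$$-\frac{e^{-z}}{1-s+s\cosh z},\qquad s\in[0,1],\tag{3}$$
*join interaction screening to pseudo-likelihood with Loewner-nonincreasing covariance.*

**Theorem 4.2 ($f_\alpha$-CondNCE).** *For every model and channel as in Section 2, the estimators with exponents $\alpha$ and $1-\alpha$ coincide. Either $V_\alpha^{\mathsf{cond}}$ is the same for all $\alpha\in[0,1]$, or its determinant is strictly increasing in $|\alpha-1/2|$.*

**Remark 4.1.** The generator $f_1$, which gives the MLE in the global setting, is thus a worst power generator in the conditional setting.

## 5. Discussion and Conclusion

**Data Error and Monte Carlo Error.** With sampled noise, $W_{f_\alpha}$ is the sum of its value at $\kappa=0$ and a Monte Carlo term. That term is $(\kappa/\nu)W(\rho^\alpha)$, computed with $\mu=q_{\mathsf n}$. By Lemmas B.2 and B.3, it is nondecreasing in $\alpha$ in both senses of Theorem 3.3. In those senses, $\alpha$ trades data error against simulation error.

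**Scope.** Our results concern asymptotic covariances in bounded, well-specified families. The local estimators are fitted one node at a time, and CondNCE uses one conditional sample per observation. We do not compare finite-sample risks or running times. In particular, the logistic path does not inherit the inexpensive noise expectation of GlobalGISO.

**Conclusion.** Raising $\alpha$ in the global estimator never increases the generalized variance, but it gives no guarantee for an individual parameter. A guarantee for every parameter, relative to GlobalGISO, is available only along the logistic path.

## Appendix A. Basic Properties

### A.1 Proof of Proposition 2.1

The estimating functions are continuously differentiable, and they and their derivatives are uniformly bounded near the true parameter. The usual sandwich formula therefore applies.

**Global case.** Put $a(\rho)=\rho f''(\rho)$. After multiplication by $\nu$, the gradient of the objective is
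$$-\mathbb E_{\hat q_{\mathsf d}}[a(\rho_\phi)\xi]+\nu\,\mathbb E_{\hat q_{\mathsf n}}[\rho_\phi a(\rho_\phi)\xi].$$
At the truth, it has mean zero and expected derivative $\mathbb E_{q_{\mathsf d}}[a\xi\xi^\top]=M(b_f)$. Its covariance, multiplied by $n_{\mathsf d}$, tends to
$$M(b_f^2)-(1+\kappa/\nu)\,mm^\top,\qquad m=\mathbb E_{q_{\mathsf d}}[a\xi].$$
The vector $m$ is the first column of $M(b_f)$. The last term therefore changes only the $\theta_0$ entry of the sandwich.

**Local and conditional cases.** Up to a constant factor, the loss has derivative $-e^{-z}k(z)$, where respectively
$$k(z)=\cosh(\alpha z)^{(1-2\alpha)/\alpha},\qquad k(z)=\cosh((2\alpha-1)z).$$
The following argument works for any smooth, positive, even $k$.

Flipping $x_i$, or exchanging $x$ and $y$, negates $z$ and $\xi$ and multiplies the density by $e^{-2z}$. Hence $\mathbb E[e^{-z}F]=0$ if $F$ is odd under this map, and $\mathbb E[e^{-2z}F]=\mathbb E[F]$ if $F$ is even.

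It follows that the gradient has mean zero and covariance $\mathbb E[k^2\xi\xi^\top]$. Since $e^{-z}=\operatorname{sech}z-e^{-z}\tanh z$, the Hessian is
$$\mathbb E[e^{-z}(k-k')\xi\xi^\top]=\mathbb E[k\operatorname{sech}z\;\xi\xi^\top].$$
These two matrices are $M(b^2)$ and $M(b)$ for $b=k\cosh z$. ∎

### A.2 Variational Form

Let $S\subset L^2(\mu)$ be the span of the coordinates of $\xi$, and let $\Pi$ be the orthogonal projection onto $S^\perp$. For a vector $w$, put $G_b=b\,\xi^\top M(b)^{-1}w$. Then
$$w^\top W(b)w=\|G_b\|^2.$$
Because $G_b/b\in S$, the function $G_b$ is the unique solution of
$$\text{minimize}\ \int\frac{G^2}{b}\,d\mu\qquad\text{subject to}\quad\int G\xi\,d\mu=w.\tag{4}$$
Conversely, any feasible $G$ with $G/b\in S$ equals $G_b$.

Write $G_*\in S$ for the solution with $b=1$. Then $G_b-G_*=\Pi G_b$, so
$$w^\top\bigl(W(b)-W(1)\bigr)w=\|G_b-G_*\|^2=\|\Pi G_b\|^2.\tag{5}$$
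In particular, $bS\subseteq S$ implies $W(b)=W(1)$. Rescaling $b$ does not change $W(b)$.

### A.3 Realizing Finite Examples

Suppose we are given vectors $\psi_j$ that affinely span $\mathbb R^p$, probabilities $P_j>0$, and numbers $\rho_j$ with $\log\rho_j=\langle\theta^\star,\psi_j\rangle+\text{const}$. Set $\nu=\sum_jP_j/\rho_j$. Partition $[0,1]$ into intervals of lengths $P_j/(\nu\rho_j)$, and let $\psi=\psi_j$ on the $j$th interval. This is a uniform instance in which that interval has data probability $P_j$ and ratio $\rho_j$.

## Appendix B. Comparison Lemmas

**Lemma B.1 (Loewner comparison).** *If $1/b\propto1+c/\tilde b$ and $1+2c/\tilde b\ge0$, then $W(b)\preceq W(\tilde b)$.*

*Proof.* Define a positive self-adjoint operator on $S^\perp$ by $Td=\Pi(d/\tilde b)$, and put $r=\Pi(G_*/\tilde b)$. The first-order conditions of (4) give
$$G_{\tilde b}-G_*=-T^{-1}r,\qquad G_b-G_*=-c(I+cT)^{-1}r.$$
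The spectrum of $T$ lies between the essential bounds of $1/\tilde b$. Every spectral value $\lambda$ thus satisfies
$$(1+c\lambda)^2-(c\lambda)^2=1+2c\lambda\ge0.$$
So $cT(I+cT)^{-1}$ is a contraction, and (5) gives the claim. ∎

**Lemma B.2 (Determinant comparison).** *Let $u,v$ be bounded functions with $(u(x)-u(y))(v(x)-v(y))\ge0$ for all $x,y$. Then*
$$\det W(e^{u+v})\ge\det W(e^u).$$
*Equality implies $vS\subseteq S$.*

*Proof.* Let $F(a)=\log\det M(e^a)$. Put $d\mu_a=e^a\,d\mu$ and $K(x,y)=\xi(x)^\top M(e^a)^{-1}\xi(y)$. Differentiating in the directions $v$ and $\tilde v$ gives
$$\partial_{\tilde v}\partial_vF(a)=\int v\tilde v\,K(x,x)\,d\mu_a-\iint v(x)\tilde v(y)K(x,y)^2\,d\mu_a\,d\mu_a.$$
Since $\int K(x,y)^2\,d\mu_a(y)=K(x,x)$, this equals
$$\frac12\iint\bigl(v(x)-v(y)\bigr)\bigl(\tilde v(x)-\tilde v(y)\bigr)K(x,y)^2\,d\mu_a\,d\mu_a.\tag{6}$$
In particular, $\partial_u\partial_vF\ge0$ and $\partial_v^2F\ge0$ everywhere.

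Let $u_s=u+sv$. As $\log\det W(e^{u_s})=F(2u_s)-2F(u_s)$, for $s\ge0$ we have
$$\frac d{ds}\log\det W(e^{u_s})=2\int_1^2\partial_{u_s}\partial_vF(\lambda u_s)\,d\lambda\ \ge\ 2s\int_1^2\partial_v^2F(\lambda u_s)\,d\lambda\ \ge\ 0.$$
Integrating over $s\in[0,1]$ proves the inequality.

If equality holds, then $\partial_v^2F(a)=0$ for some $a$. By (6), $v(x)K(x,y)=K(x,y)v(y)$ almost everywhere. Since $K$ is the kernel of the projection onto $S$ in $L^2(\mu_a)$, multiplication by $v$ preserves $S$. ∎

**Lemma B.3 (Slope comparison).** *Let $\xi=(1,\psi)$ with $\psi$ scalar. Let $u,v$ be bounded functions of $\psi$ that are both nondecreasing or both nonincreasing. Then the $\psi$ entry of $W(e^{u+v})$ is at least that of $W(e^u)$.*

*Proof.* Replacing $\psi$ by $-\psi$ if necessary, assume both are nondecreasing. For $s\ge0$ let $b=e^{u+sv}$. Let $\mathbb E$ denote expectation under the probability measure proportional to $b\mu$, and put $Y=\psi-\mathbb E\psi$ and $\sigma^2=\mathbb EY^2$. The entry in question is
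$$V(s)=\frac{\int b^2Y^2\,d\mu}{\bigl(\int bY^2\,d\mu\bigr)^2}.$$
Using $\frac d{ds}\mathbb E\psi=\mathbb E[vY]$, we find that $V'(s)$ is a positive multiple of
$$\mathcal B(b,v)=\mathbb E[bvY^2]-\mathbb E[bY]\,\mathbb E[vY]-\frac{\mathbb E[bY^2]\,\mathbb E[vY^2]}{\sigma^2}.$$

Hold $\mathbb E$ fixed. The form $\mathcal B$ is symmetric and bilinear, and it vanishes when either argument is constant. A bounded nondecreasing function is a constant plus a nonnegative mixture of indicators of upper half-lines. It therefore suffices to treat two upper half-lines $U\subseteq U'$. If $D$ is the complement of $U'$, then
$$\mathcal B(1_{U'},1_U)=-\mathcal B(1_D,1_U)=\mathbb E[Y;D]\,\mathbb E[Y;U]+\frac{\mathbb E[Y^2;D]\,\mathbb E[Y^2;U]}{\sigma^2}.\tag{7}$$

Put $m=\mathbb EY_+=\mathbb EY_-$ and $A_\pm=\mathbb EY_\pm^2$. We claim that
$$0\le\mathbb E[Y;U]\le\frac m{A_+}\,\mathbb E[Y^2;U].$$
The first inequality holds because $Y$ is centered. For the second, there are two cases.

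- If $U\supseteq\{Y>0\}$, then $\mathbb E[Y;U]\le m$ and $\mathbb E[Y^2;U]\ge A_+$.
- If $U\subseteq\{Y>0\}$, reweight the law by $Y_+/m$. The mean of $Y$ becomes $A_+/m$, and conditioning on $U$ cannot decrease it.

By symmetry, $0\le-\mathbb E[Y;D]\le(m/A_-)\,\mathbb E[Y^2;D]$. Thus (7) is nonnegative provided $m^2\sigma^2\le A_+A_-$. This follows from the Cauchy–Schwarz inequality:
$$\frac{m^2\sigma^2}{A_+A_-}=\frac{m^2}{A_+}+\frac{m^2}{A_-}\le\Pr(Y>0)+\Pr(Y<0)\le1.\qquad∎$$

## Appendix C. Proofs for the Global Estimators

### C.1 Proof of Theorem 3.1 and Corollary 3.1

Lemma B.1 gives $3\Rightarrow1$, and $1\Rightarrow2$ is immediate. Assume statement 2.

**A four-point instance.** Fix distinct $\rho_1,\rho_2,\rho_3>0$ and a vector $\sigma\in\mathbb R^3$ with zero sum. Put $\rho_4=\rho_3$ and $L_j=\log\rho_j$, and define
$$e=\Bigl(L_2-L_3,\ L_3-L_1,\ \tfrac{L_1-L_2}2,\ \tfrac{L_1-L_2}2\Bigr),\qquad S=\Bigl\{y\in\mathbb R^4:\sum_je_jy_j=0\Bigr\}.$$
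All entries of $e$ are nonzero, and $S$ contains $1$ and $L$. Choose $Y$ so that $1,L,Y$ is a basis of $S$. Set $\psi=(L,Y)$ and $\theta^\star=(1,0)$. The vector
$$y=\Bigl(\frac{\sigma_1}{e_1},\ \frac{\sigma_2}{e_2},\ \frac{\sigma_3}{2e_3}+R,\ \frac{\sigma_3}{2e_3}-R\Bigr)$$
lies in $S$. Take $R$ large enough that $y_3>0>y_4$.

We can then choose positive masses $\mu_j$ with $\sum_j\mu_jy_j=0$, in such a way that $\mu_1\to0$ while the other three have positive limits. Normalize them so that $P_j=(1+\kappa\rho_j)\mu_j$ sums to one. Appendix A.3 turns each such choice into a uniform instance.

**The comparison on this instance.** Let $w=\int y\xi\,d\mu$. Its $\theta_0$ coordinate vanishes, so it represents a linear function of $\theta$ alone. Since $y\in S$, we have $G_*=y$.

The space $S^\perp$ is spanned by $d=(e_j/\mu_j)_j$. Solving (4) along this line gives
$$\|G_b-G_*\|=\frac{\|d\|}{\langle d,d/b\rangle}\,\Bigl|\sum_{j=1}^3\frac{\sigma_j}{b(\rho_j)}\Bigr|.$$
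As $\mu_1\to0$, we have $\langle d,d/b\rangle/\|d\|^2\to1/b(\rho_1)$. Write $A=1/b_f$ and $B=1/b_g$. Statement 2 and (5) now imply
$$\frac{\bigl|\sum_j\sigma_jA(\rho_j)\bigr|}{A(\rho_1)}\le\frac{\bigl|\sum_j\sigma_jB(\rho_j)\bigr|}{B(\rho_1)}.\tag{8}$$

**Conclusion.** If $B$ is constant, (8) forces $A$ to be constant, so $b_f\propto b_g$.

Otherwise, (8) shows that on each triple, every vector orthogonal to $1$ and $B$ is orthogonal to $A$. Fix two points at which $B$ differs and vary the third. This gives $A=c_1+c_2B$ on all of $(0,\infty)$.

For any $\rho_1$, apply (8) with $\sigma=(1,-1,0)$ and $B(\rho_2)\ne B(\rho_1)$. We obtain $|c_2|B\le c_1+c_2B$ everywhere. Hence $c_1\ge0$ and $c_1+2c_2B\ge0$. If $c_1=0$, then $b_f\propto b_g$. If $c_1>0$, statement 3 holds with $c=c_2/c_1$. ∎

**Proof of Corollary 3.1.** For $\kappa=0$ we have $1/b_{f_0}=\rho$ and $\inf b_{f_0}=0$. Statement 3 then says that $1/b_f$ is a nonnegative combination of $1$ and $\rho$, that is, $f=f^{(s)}$. For $s<s'$, monotonicity follows from
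$$s'+(1-s')\rho=\frac{s'-s}{1-s}+\frac{1-s'}{1-s}\bigl(s+(1-s)\rho\bigr).$$

For two distinct powers, statement 3 requires $\rho^{1-\alpha}\propto1+\kappa\rho+c\rho^{1-\alpha'}$. If $\kappa=0$, this holds exactly when $\alpha=1$ and $c=0$. If $\kappa>0$, the only solutions are $(\alpha,\alpha',c)=(1,0,-\kappa)$ and $(0,1,-1)$. Both have $c=-\inf b_{f_{\alpha'}}<0$, which violates the bound on $c$. ∎

### C.2 Proof of Theorem 3.2

Put $t=1-\alpha$. By the Weierstrass theorem, it suffices to approximate $1+u(t)^2$, where $u$ is a polynomial with $u(0)=0$. Write
$$U(t)=\int_0^tu=\sum_{j=0}^kU_jt^j,\qquad k\ge1.$$
Constants in $O(\cdot)$ below depend only on $u$.

**Step 1: a prescribed covariance.** For small $\eta>0$, let $L$ be uniform on $\{0,\eta,\dots,k\eta\}$. By inverting a Vandermonde matrix, choose $\varphi=O(\eta^{-k})$ such that
$$\mathbb E[\varphi(L)L^j]=j!\,U_j,\qquad0\le j\le k.$$
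Expanding the exponential gives
$$U_\eta(t)\triangleq\frac{\mathbb E[\varphi(L)e^{tL}]}{\mathbb E[e^{tL}]}=U(t)+O(\eta)\qquad\text{in }C^1[0,1].$$

Choose $\gamma\in(0,\eta)$ with $\gamma\|\varphi\|_\infty<1$. Let $Y\in\{\pm1\}$ satisfy $\mathbb E[Y|L]=\gamma\varphi(L)$, and call the joint law $Q$. After tilting $Q$ by $e^{tL}$, the variable $Y$ has mean $m(t)=\gamma U_\eta(t)$, variance $1-m(t)^2$, and covariance $m'(t)$ with $L$.

**Step 2: a distant point.** For large $H$, put $\tau=\gamma^2/H^2$. Give $\psi=(L,Y)$ the data law
$$(1-\tau)Q+\tau\delta_{(H,0)},$$
and take $\rho=e^{-L}$. Appendix A.3 realizes this as a uniform instance, with weight $b_{f_\alpha}=e^{tL}$.

Consider (4) for the coefficient of $Y$. Let $J$ be $(1-\tau)G$ restricted to the support of $Q$, and put $\zeta=\tau H\,G(H,0)$. The constraints become
$$\zeta=-\mathbb E_Q[JL],\qquad\mathbb E_Q[J(1-L/H)]=0,\qquad\mathbb E_Q[JY]=1.$$
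With $s=e^{-tH}$, the objective and the resulting variance are respectively
$$\frac{\mathbb E_Q[J^2e^{-tL}]}{1-\tau}+\frac{s\zeta^2}{\gamma^2},\qquad\Phi=\frac{\mathbb E_Q[J^2]}{1-\tau}+\frac{\zeta^2}{\gamma^2}.$$

Treat $s\in[0,1]$ as a free parameter. We are minimizing a positive definite quadratic form in the finite vector $J$, subject to two independent linear constraints. Therefore $\Phi(t,s,1/H)$ is uniformly continuous on $[0,1]^2\times[0,1/H_0]$ for large $H_0$.

**Step 3: the limit.** At $1/H=0$ and $s=0$, the solution is
$$J_0=\frac{e^{tL}(Y-m)}{(1-m^2)\,\mathbb E_Q[e^{tL}]}=Y+O(\eta),\qquad\frac{\zeta_0}\gamma=-\frac{U_\eta'}{1-m^2}=-u+O(\eta).$$
Thus $\Phi(t,0,0)=1+u(t)^2+O(\eta)$.

Now let $1/H=0$ and $s>0$. Since $J_0$ minimizes the first term of the objective, comparison with $J_0$ gives
$$|\zeta|\le|\zeta_0|,\qquad\mathbb E_Q[J^2e^{-tL}]\le\mathbb E_Q[J_0^2e^{-tL}]+\zeta_0^2/\gamma^2.$$
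The constraint $\mathbb E_Q[JY]=1$ gives $\mathbb E_Q[J^2]\ge1$. Hence
$$1\le\Phi(t,s,0)\le1+2u(t)^2+O(\eta).\tag{9}$$

Choose $t_0>0$ with $u^2\le\epsilon$ on $[0,t_0]$, and use (9) on that interval. On $[t_0,1]$, we have $s\le e^{-t_0H}\to0$. Uniform continuity then yields
$$\limsup_{H\to\infty}\ \sup_{t\in[0,1]}\bigl|\Phi(t,e^{-tH},1/H)-1-u(t)^2\bigr|\le\epsilon+O(\eta).$$
Both $\epsilon$ and $\eta$ can be taken arbitrarily small. ∎

### C.3 Proof of Theorem 3.3

For $\kappa=0$, we have $d\log b_f/d\log\rho=\alpha_f-1$.

Assume statement 1. Then $u=\log b_f$ and $v=\log(b_g/b_f)$ are both nonincreasing in $\rho$. Lemma B.2 gives statement 2, and Lemma B.3 gives statement 3.

Conversely, suppose $\alpha_f(\rho_0)<\alpha_g(\rho_0)$. Take the uniform reference on $\{-1,0,1\}$, with $\psi(x)=x$, $\nu=1/\rho_0$ and $\theta^\star=\epsilon\to0$. After rescaling,
$$b_f=1-(1-\alpha_f(\rho_0))\,\epsilon\psi+o(\epsilon).$$
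The function $G_{b_f}/b_f$ lies in $S$ and equals $G_*+o(1)$. Hence
$$\Pi G_{b_f}=-(1-\alpha_f(\rho_0))\,\epsilon\,\Pi(\psi G_*)+o(\epsilon).$$
By (5),
$$W_f=W(1)+(1-\alpha_f(\rho_0))^2\epsilon^2\,\Gamma+o(\epsilon^2),$$
where $w^\top\Gamma w=\|\Pi(\psi G_*)\|^2$ is evaluated at $\epsilon=0$.

The matrix $\Gamma\succeq0$ does not depend on $f$. Its $\theta$ entry is positive because $x^2$ is not affine on three points. The same expansion holds for $g$, and $1-\alpha_f(\rho_0)>1-\alpha_g(\rho_0)\ge0$. For small $\epsilon$ we therefore have both $V_f>V_g$ and $\det W_f>\det W_g$. ∎

Corollary 3.2 follows because $\alpha_{f_\alpha}\equiv\alpha$, and because $\rho\propto e^{\theta^\star\psi}$ is monotone in $\psi$ on a uniform instance with $p=1$.

### C.4 The Examples

**Example 3.1.** Put $m_j=\tanh(\alpha\theta_j^\star)$ and
$$G(x)=\frac{x_1-x_2+(m_2-m_1)x_1x_2}{4q_{\mathsf d}(x)}.$$
This function satisfies the constraints in (4) for $w=(0,1,-1)$. Since $bq_{\mathsf d}\propto(1+m_1x_1)(1+m_2x_2)$, we have
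$$\frac Gb\propto\frac{x_1}{1+m_1x_1}-\frac{x_2}{1+m_2x_2}\in S.$$
So $G=G_b$, which gives (2). The asymptotics follow from $q_{\mathsf d}(1,-1)\sim e^{-4r}$, $q_{\mathsf d}(-1,-1)\sim e^{-6r}$, and $\delta\sim2e^{-2\alpha r}$ for $\alpha>0$.

**Remark 3.2.** Fix distinct $\alpha,\alpha'\in[0,1)$ and $\rho_1<\rho_2<\rho_3$. Let $\sigma\ne0$ be orthogonal to $1$ and $\rho^{1-\alpha'}$. Its signs alternate. It is not orthogonal to $\rho^{1-\alpha}$, which is a strictly convex or strictly concave function of $\rho^{1-\alpha'}$.

Put $e=(1,1,-2)$ and $\psi=(1,-1,0)$, so that $S=\{y:\sum_je_jy_j=0\}$. The vector $y=(\sigma_j/e_j)_j$ has entries of both signs, so some positive law $q_{\mathsf d}$ gives it mean zero. Use $q_{\mathsf d}$ as the base measure, with $\theta^\star=0$ and $q_{\mathsf n}\propto q_{\mathsf d}/\rho$.

Then $y$ and $y\rho^{1-\alpha'}$ lie in $S$, but $y\rho^{1-\alpha}$ does not. By Appendix A.2, $V_{\alpha'}=V_1<V_\alpha$.

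## Appendix D. Proofs for the Local and Conditional Estimators

We apply Lemma B.2 with $u$ nondecreasing in $|z|$, and with $v$ continuous and strictly increasing in $|z|$.

Suppose equality holds in one such application. Then $vS\subseteq S$, so every polynomial in $v$ preserves $S$. By uniform approximation, so does every continuous function of $|z|$. All the covariances under consideration then equal $W(1)$. Outside this case, every comparison below is strict.

**Proof of Theorem 4.1.** The identity $\ell_{1/2}=1+\ell_0$ shows that the two estimators coincide. Let $b_\alpha$ be the local weight in Table 1. For $z>0$,
$$(\log b_\alpha)'(z)=\tanh z+(1-2\alpha)\tanh(\alpha z).\tag{10}$$

If $0<\alpha<1/2$, the second term is positive. Apply Lemma B.2 with $u=\log b_0$ and $v=\log(b_\alpha/b_0)$ to get statement 1.

On $[1/2,1]$, the expression (10) is nonnegative and strictly decreasing in $\alpha$. For $1/2\le\alpha<\alpha'\le1$, apply the lemma with $u=\log b_{\alpha'}$ and $v=\log(b_\alpha/b_{\alpha'})$ to get statement 2.

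The losses (3) are convex because $e^z(1-s+s\cosh z)$ is positive and increasing in $z$. By Appendix A.1, their inverse weights are $s+(1-s)\operatorname{sech}z$. Lemma B.1 applies as in the proof of Corollary 3.1, with $\operatorname{sech}z$ in place of $\rho$. ∎

**Proof of Theorem 4.2.** The derivative of the loss is $-4e^{-z}\cosh(\beta z)$, where $\beta=|2\alpha-1|$. This proves the symmetry. For $0\le\beta<\beta'$, take
$$u=\log\cosh z+\log\cosh(\beta z),\qquad v=\log\frac{\cosh(\beta'z)}{\cosh(\beta z)}.$$
Both are strictly increasing in $|z|$, so Lemma B.2 gives the result. ∎
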